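# On the Convergence of Iterated Greedy on Sparse Graphs with Planted Cliques

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterated greedy (IG) tackles the vertex clique covering problem by repeatedly applying First Fit to a random reordering of the current cliques. For graphs with planted cliques, Chalupa gave an $\mathcal{O}(|V|^4)$ time bound under an assumption on every covering that the run visits. We prove a near-linear bound with no assumption on the run. Let $n$ vertices be divided into planted $r$-cliques, and let all other edges appear independently with probability $p\le n^{-1/2-\varepsilon}$. If $r$ exceeds a constant $r_0(\varepsilon)$ and $np\le r^2/\ln^{11}r$, then IG finds the optimum in $\mathcal{O}(|E|\log^2 n)$ time with probability at least $1-1/r-o(1)$. The scale $np\approx r^2$ is the threshold for polylogarithmically many iterations, up to logarithmic factors. In the same range of $p$, every algorithm that sees the graph only through greedy clique covering needs $\Omega(np/r^2)$ calls to construct the planted covering with constant probability.

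**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]; G.2.2 [Graph Theory]

**General Terms:** Algorithms, Theory

**Keywords:** Clique Covering, Iterated Greedy, Planted Cliques, Runtime Analysis

## 1. INTRODUCTION

Let $G=[V,E]$ be a graph on $n=rk$ vertices. The *clique covering problem* (CCP) asks for a partition of $V$ into as few cliques as possible. We say that $G$ has *planted $r$-cliques* if $V$ is divided into $k$ cliques of size $r$, which form the *planted covering*. In the random graph $G(n,r,p)$, each inter-clique pair is an edge independently with probability $p$.

Greedy clique covering (GCC) puts each vertex of a permutation into the first class to which it is completely adjacent, and opens a new class if there is none. It takes $\mathcal{O}(|V|+|E|)$ time [2]. IG starts from a random permutation, and then repeatedly shuffles the classes and runs GCC again.

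Chalupa [2] observed experimentally that IG quickly solves sparse instances of $G(n,r,p)$. His general bound [2, Theorem 3] is $\mathcal{O}(n^4)$ time, provided that at every iteration some class is a proper subset of a planted clique. This assumption concerns the run, and it was not established for the random model.

In this work, we replace it by conditions on the input and reduce the running time. Fix $\varepsilon\in(0,1/2)$.

- **Main result (Theorem 2).** If $r\ge r_0(\varepsilon)$, $p\le n^{-1/2-\varepsilon}$ and $np\le r^2/\ln^{11}r$, then IG solves $G(n,r,p)$ in $\mathcal{O}(\log n+r^{-2}\log^2 n)$ iterations with probability at least $1-1/r-o(1)$. A vertex may thus have far more neighbors outside its planted clique than inside it.
- **Lower bound (Theorem 3).** If $p\le n^{-1/2-\varepsilon}$, then $\Omega(np/r^2)$ iterations are needed to reach the planted covering with constant probability. This holds however the permutations are chosen from the earlier coverings.
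- **Worst-case bound (Theorem 1).** If $r$ exceeds an absolute constant and every $j$ planted cliques span at most $9j/8$ inter-clique edges, then IG takes $\mathcal{O}(n^2\log n)$ expected time from any initial permutation.

As in [2, Theorem 3], the upper bounds concern unmodified IG with random reorderings.

## 2. RELATED WORK

IG was introduced for graph coloring by Culberson and Luo [5]. Chalupa [2] adapted it to the CCP. Besides the conditional bound, he gave an $\mathcal{O}(n^3)$ bound for two planted cliques joined by fewer than $r$ edges, and an $\mathcal{O}(n^4)$ bound for disjoint unions of such graphs with fixed $r$.

The closest later analyses are [3, 4]. The first treats paths and complements of bipartite graphs, and gives graphs on which IG gets stuck with overwhelming probability. In the second, Chalupa and Pospíchal give expected polynomial bounds for triangle-free graphs and for a class of sparse random graphs. They also treat a modified IG on graphs with non-overlapping triangles. We know of no earlier convergence proof for IG on $G(n,r,p)$ with many cliques and growing $np$.

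Some condition on the graph is needed, even if the assumption of [2] holds for a very long time. Take $m$ copies of two triangles joined by a perfect matching, the trap noted in [2]. With probability $1-2^{-\Omega(m)}$, some copy is initially covered by its matching and stays so forever. Add $m$ copies of triangles $abc$ and $xyz$ with $x$ adjacent to $a,b,c$. In each iteration, each of these copies independently produces the class $\{y,z\}$ with probability at least $1/2$. So with probability $1-2^{-\Omega(m)}$, the assumption holds for $2^{m/2}$ iterations and the optimum is never reached.

Other algorithms can recover planted cliques by counting common neighbors; see [8] for the dense model. Our subject is the behavior of IG itself. We borrow three standard ideas: removing exceptional vertices by a closure process, as in Alon and Kahale [1]; counting pivotal edges, as in percolation; and proving lower bounds through same-cluster queries, as in Mazumdar and Saha [9].

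## 3. THE IG ALGORITHM AND THE PLANTED MODEL

### 3.1 Passes and Blocks

A *pass* is one execution of GCC. In pass 0, the *blocks* are the single vertices. In pass $t\ge1$, they are the classes of pass $t-1$. Each block receives an independent uniform *time* in $[0,1]$, and the blocks are processed in order of time.

A class *accepts* a vertex that is adjacent to all its members. Let $K(v)$ be the planted clique of $v$. Vertices of different planted cliques are *foreign* to each other. A clique is *pure* if it lies inside a planted clique, and *mixed* otherwise. The *excess* of a covering is its number of classes minus $k$. We use two facts throughout.

**(F1)** Each vertex of a block joins the first class that accepted it just before the block was processed. The remaining vertices, if any, found one new class.

This holds because a block is a clique. A block that founds no class *dies*. The excess falls by the number of deaths, and so it never increases.

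**(F2)** At any moment, each planted clique contains at most one class.

Indeed, the first such class would have accepted the founder of a second.

### 3.2 Probabilistic Tools

For a sum $Y$ of independent indicators, Chernoff's bounds give $\Pr[Y\le\mu/2]\le e^{-\mu/8}$ if $\mathbb{E}Y\ge\mu$, and $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ if $\mathbb{E}Y\le\mu$. They also apply to successive trials whose conditional success probabilities obey the corresponding fixed bound. They further apply to the number of bins receiving at least two independently thrown balls, by negative association [6].

For the random model we assume $0<p\le n^{-1/2-\varepsilon}$, as $p=0$ is trivial. Implicit constants may depend on $\varepsilon$. Put $s=5\lceil5/\varepsilon\rceil$ if $r\le\sqrt n$, and $s=r/500$ otherwise. Let $\mathcal{G}$ be the event that every clique meets at most five planted cliques and every mixed clique has at most $s$ vertices.

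**Lemma 1.** $\Pr[\mathcal{G}]=1-\mathcal{O}(1/n)$.

**Proof.** The expected number of cliques on six mutually foreign vertices is at most $n^6p^{15}\le n^{-3/2}$. If there are none, a mixed clique with more than $s$ vertices gives a vertex with $m=\lceil s/5\rceil$ neighbors in one foreign planted clique. This has probability at most $n^2\binom rm p^m$. For $r\le\sqrt n$, that is at most $n^{2-\varepsilon m}\le n^{-3}$. Otherwise it is at most $n^2(2500ep)^m$ with $m\ge\sqrt n/2500$. $\square$

The *history* at a given moment consists of all assignments made so far and the times of all passes up to and including the current one. An inter-clique pair is *revealed* if it has shared a class. A vertex is *clean* if it lies in no revealed pair, and *dirty* otherwise.

**Lemma 2.** Condition on the history and on $\mathcal{G}$. Every increasing event that depends only on unrevealed inter-clique pairs has probability at most its unconditional probability.

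**Proof.** Given the times, a prescribed history occurs exactly when all its revealed pairs are edges and every rejected vertex has a non-neighbor in the rejecting class. Fix the revealed pairs as edges. The second requirement and $\mathcal{G}$ then form a decreasing event $D$ in the remaining independent pairs. Harris's inequality [7] gives $\Pr[I\cap D]\le\Pr[I]\Pr[D]$ for every increasing event $I$. $\square$

## 4. ANALYSIS OF IG ON LOCALLY SPARSE GRAPHS

We begin with a fixed graph. The following lemma will also handle the last phase on random graphs.

**Lemma 3.** There are absolute constants $r_1,c>0$ with the following property. Let $G$ have planted $r$-cliques, $r\ge r_1$, and maximum degree $\Delta$. Suppose that every $j\le j_0$ planted cliques span at most $9j/8$ inter-clique edges, where $j_0\ge12$. Then the planted covering is the unique optimum. If a covering produced by GCC has excess $X\le j_0/12$, then the expected excess after the next pass is at most $(1-c\min\{1,r^2/\Delta\})X$.

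**Proof.** Contracting the planted cliques turns a mixed triangle into a cycle of length two or three. Two mixed triangles meeting one planted clique would give $j\le5$ planted cliques with at least $j+1$ edges. Hence each planted clique meets at most one mixed triangle. It follows that mixed cliques have at most three vertices, which proves uniqueness.

Assume $X>0$. Let $M$ be the number of mixed blocks, and $U$ the number of planted cliques without a pure block. Then $X=M-U$ and $rU\le3M$, so $M/2\le X\le M$. It suffices to show that $\Omega(M\min\{1,r^2/\Delta\})$ blocks die in expectation.

*Safe cliques.* Let $J$ be the set of planted cliques meeting a mixed block, so $|J|\le3M\le j_0/2$. Starting from $B=\emptyset$, repeatedly add to $B$ a planted clique with at least $r/10$ edges to other cliques of $J\cup B$. While $|B|\le|J|$, we have $r|B|/10\le2\cdot\frac98\cdot2|J|$. The process therefore stops with
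$$|B|\le45|J|/r\le135M/r.$$
Call the planted cliques outside $B$ *safe*. Call a vertex *loose* if it lies in a mixed block or in a clique of $B$. A safe clique has fewer than $r/10$ loose vertices and fewer than $r/10$ loose foreign neighbors.

Call a class *large* if it is pure and has more than $r/2$ vertices. A large class accepts no foreign vertex. We claim that every class of the new pass is large or contains a loose vertex, and that a safe clique $K$ has a large class once its pure block is processed.

We use induction along the order. A class not contained in $K$ that takes a vertex of this pure block contains a loose vertex, which is in $K$ or adjacent to $K$. There are fewer than $r/5$ such classes, and each takes at most two vertices. Thus more than $9r/10-2r/5=r/2$ vertices enter the pure class of $K$, proving the claim.

A mixed block meeting only safe cliques dies if it follows their pure blocks, which has probability at least $1/4$. We may therefore assume that there are fewer than $M/20$ such blocks.

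*Plain pairs.* Let $P$ consist of the blocks $\{u,w\}$ such that $K(u)\in B$, $K(w)$ is safe, and $u$ is in no mixed triangle. At most $9|B|/8$ blocks meet two cliques of $B$. At most $2|B|$ vertices in cliques of $B$ lie in mixed triangles. So $|P|\ge0.94M$ for large $r$, and
$$|J\cup B|\le|B|+|P|+3(M-|P|)\le1.13M.$$
Hence $J\cup B$ spans at most $1.28M$ inter-clique edges, of which at most $0.34M$ are outside $P$.

Call $\{u,w\}\in P$ *plain* if $w$ is the only foreign neighbor of $u$ in the cliques of $J\cup B$. Each edge outside $P$ excludes at most two pairs, so at least $0.26M$ pairs are plain. The cliques of $B$ with at least $r/1100$ plain pairs hold at least $0.26M-135M/1100\ge M/8$ of them. There are therefore at least $M/(8r)$ such cliques. Fix one, $K$, with $a$ plain pairs. It remains to show that $\Omega(r\min\{1,r^2/\Delta\})$ of these pairs die in expectation.

Call a plain pair $\{u,w\}$ *ready* if the pure block of $K(w)$ has time below $1/3$. The expected number of ready pairs is $a/3$, so with probability at least $1/5$ there are at least $a/6$. In that case, choose three disjoint groups of $m=\lfloor a/18\rfloor=\Theta(r)$ ready pairs. Condition on the times of all other blocks.

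Suppose that a ready pair $\{u,w\}$ is processed after time $1/3$. The large class of $K(w)$ accepts $w$, while a pure class of $K$ does not. No class with a vertex outside $K$ accepts $u$. Such a class would contain a loose neighbor of $u$ other than $w$. This neighbor would lie in $K$ by plainness, putting $u$ in a mixed triangle. So either $u$ joins the pure class of $K$ and the block dies, or $u$ founds that class. Once the class contains $u$ and another vertex of $K$, it stays pure.

*Forming the pure class.* Divide $[1/3,2/3]$ into $2\Delta$ equal slots. A slot is *clear* for $\{u,w\}$ if no conditioned block in it contains a neighbor of $u$. At least $\Delta$ slots are clear for each pair.

Expose the times of the first group one by one. A pair *claims* a previously unclaimed clear slot by landing in its first half. This has conditional probability at least $(\Delta-m)/(12\Delta)\ge1/24$. With probability at least $1/2$, at least $m/48$ slots are claimed. Then some pair of the second group lands in the second half of a claimed slot with probability at least $1-e^{-m^2/(576\Delta)}$.

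Let $\{u,w\}$ be the claimant of that slot. The next block containing a neighbor of $u$ lies in the same slot, so it belongs to one of the three groups. Its vertex in $K$ joins the class of $u$, which then stays pure. Consequently every pair of the third group with time above $2/3$ dies. These times are independent of the preceding events, so the expected number of deaths is at least $\frac1{10}(1-e^{-m^2/(576\Delta)})\,m/3$, as required. $\square$

**Theorem 1.** Let $G$ have planted $r$-cliques, $r\ge r_1$, and maximum degree $\Delta$. Suppose that, for every $j$, any $j$ planted cliques span at most $9j/8$ inter-clique edges. From any initial permutation, IG finds the optimum in $\mathcal{O}((1+\Delta/r^2)\log n)$ expected iterations, and so in $\mathcal{O}(n^2\log n)$ expected time.

**Proof.** By Lemma 3, the excess is still positive after $t$ iterations with probability at most $\min\{1,n(1-c\min\{1,r^2/\Delta\})^t\}$. Sum over $t$, and use $|E|=\mathcal{O}(nr)$ and $\Delta\le n$. $\square$

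## 5. ANALYSIS OF IG ON RANDOM GRAPHS WITH PLANTED CLIQUES

Put $d=np$ and $\ell=\ln r$, and assume $d\le r^2/\ell^{11}$. We take $r\ge r_0(\varepsilon)$ and $n$ sufficiently large; in particular, $s\le r/500$. Define
$$\lambda=\ell^{-2},\qquad \nu=\ell^2\max\{1,d/r\},\qquad \eta=r^{-40},\qquad T=\lceil250\ell\rceil .$$
Then $\nu/r\le\ell^{-9}$ and $\nu p\le\ell^2n^{-2\varepsilon}$. If $d>\lambda r$, we also put $\delta=\ell^2/d$. In that case
$$r\le\sqrt n,\qquad \nu\le\ell^4d/r,\qquad \ell^4\nu^2\delta\le1/\ell. \tag{1}$$

A probability is *negligible* if it is at most $e^{-c\ell^2}$ for a constant $c=c(\varepsilon)>0$. This includes probabilities of the form $n^{\mathcal{O}(1)}e^{-n^{\Omega(1)}}$. We write $\sigma$ for the current number of singleton classes.

We will show that almost every planted clique obtains a large pure class in pass 0 and keeps it for $T$ passes. These classes absorb the mixed ones until Lemma 3 applies.

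### 5.1 The Initial Covering

A planted clique is *seeded* if, in pass 0, its vertices found at most $2\nu$ classes and at least $r/200$ of them remain clean.

**Lemma 4.** The probability that a given planted clique $K$ is not seeded is negligible.

**Proof.** Expose the edges from each vertex to earlier vertices when it is processed.

First, $\sigma\le3/p$ throughout the pass, except with negligible probability. For $r>\sqrt n$, this follows from $\sigma\le k$. Otherwise, suppose that $v$ arrives while $\sigma\ge2/p$. If $K(v)$ has a pure class, $\sigma$ cannot increase. If it has none, $v$ is adjacent to no singleton with probability at most $e^{-2}$. A larger class accepts $v$ with probability at most $rp+np^2=o(1)$. So $\sigma$ falls by one with probability at least $0.8$, and otherwise rises by at most one. Thus $2^\sigma$ is a supermartingale while $\sigma\ge2/p$. Each of the at most $n$ excursions exceeds $3/p$ with probability at most $2^{1-1/p}$.

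Call a vertex of $K$ *free* if no class with a vertex outside $K$ accepts it. If $\sigma\le3/p$ and at most $2\nu$ vertices of $K$ have been processed, a new vertex of $K$ is free with conditional probability at least
$$(1-p)^{3/p+2\nu}(1-p^2)^n\ge e^{-4}. \tag{2}$$
Below we count vertices as free once the bound on $\sigma$ has failed. This changes the outcome only on a negligible event.

Let $\gamma=1/\max\{d,r\}$. The interval $[0,\nu/r]$ contains $\lfloor\ell^2/(\gamma r)^2\rfloor$ disjoint slots of length $\gamma$. Each holds at least two vertices of $K$ with probability at least $(\gamma r)^2/10$. Except with negligible probability:

- at least $\ell^2/40$ slots hold at least two vertices of $K$;
- no slot holds more than $2/p$ vertices;
- at most $2\nu$ vertices of $K$ arrive by time $\nu/r$.

Fix such times. In each slot of the first kind, let $u,u'$ be the first two vertices of $K$. This pair *succeeds* if both are free and no vertex arriving between them is adjacent to $u$. In that case $u$ and $u'$ enter the same pure class. Each pair succeeds with conditional probability at least $e^{-8}(1-p)^{2/p}\ge e^{-11}$.

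The events that these disjoint pairs have a common foreign neighbor are mutually independent, and each has probability at most $np^2=o(1)$. By Chernoff's bounds, except with negligible probability, the successful pairs outnumber those with such a neighbor. So by time $\nu/r$, $K$ has a class that stays pure. No later vertex of $K$ founds a class.

A later vertex of $K$ enters this class if it is free with respect to the classes as they stand at time $\nu/r$. Given the edges exposed by then, these events are independent and satisfy (2). There are at least $0.9r$ later vertices. So at least $r/200$ remain clean, except with negligible probability. $\square$

### 5.2 The Stability of the Pure Classes

From now on we condition on $\mathcal{G}$. By Lemma 1, negligible probabilities remain negligible.

By (F2), the clean vertices of a planted clique lie in one pure block, its *core*. We record the following *incidents* in passes $0,\dots,T$, each charged to a planted clique.

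- **(I0)** $K$ is not seeded.
- **(I1)** When the core of $K$ is processed in a pass $t\ge1$, more than $6\lambda r$ of its clean vertices join classes with a vertex outside $K$.
- **(I2)** In a pass $t\ge1$, a vertex $u\in K$ founds a singleton at time $\tau$, and it is still a singleton at time $\tau+\delta\le1$. This incident occurs at time $\tau+\delta$, and is recorded only if $d>\lambda r$.

A planted clique without incidents always has at least $r/200-6\lambda rT\ge r/400>s$ clean vertices. This follows by induction over the passes, because a pure class with more than $s$ vertices cannot become mixed. After its core is processed, such a clique has a class that accepts all its later vertices.

If there are fewer than $\eta k$ incidents of type (I0), every pass has at most $2\nu k+r\eta k\le3\nu k$ classes. If also $d>\lambda r$, then $s$ is constant. Up to pass $T$, there are then $\mathcal{O}(\ell\nu k)$ revealed pairs and dirty vertices, and each vertex is in $\mathcal{O}(\ell)$ revealed pairs.

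Call a planted clique *doubled* once two of its vertices have shared a mixed class.

**Lemma 5.** Let $d>\lambda r$. With probability $1-o(1)$, either there are at least $\eta k$ incidents of type (I0), or at most $k/\ell$ cliques are doubled in passes $0,\dots,T$.

**Proof.** Consider single assignments, and two kinds of events for a planted clique $K$.

1. An assignment reveals the first pair between a foreign vertex $w$ and $K$, and only one such pair, but $w$ has another neighbor in $K$.
2. For the first time in a pass, two vertices of $K$ share a pure class. They have a common foreign neighbor whose pairs with both are unrevealed.

By Lemma 2, each opportunity produces its event with probability at most $rp$ and $np^2$, respectively.

Take the first assignment that doubles $K$, and a foreign vertex $w$ in the resulting class. If $w$ already had a revealed pair with $K$, an event of the first kind has occurred. Otherwise $w$ has just joined a pure class with at least two vertices. By (F2) and the choice of assignment, this is the first such class of $K$ in the pass. So an event of the second kind has occurred.

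We need only count events of the first kind among the first $\mathcal{O}(\ell\nu k)$ revealed pairs. By (1), the expected total is then at most
$$\mathcal{O}(\ell\nu k)\,rp+(T+1)k\,np^2=\mathcal{O}(\ell^5n^{-2\varepsilon}k).$$
Markov's inequality completes the proof. $\square$

**Lemma 6.** With probability at least $1-r^{-2}-o(1)$, there are fewer than $\eta k$ incidents.

**Proof.** Call a moment of a pass $t\ge1$ *regular* if fewer than $\eta k$ incidents precede it. When $d>\lambda r$, require also that at most $k/\ell$ cliques were doubled at the start of the pass. All incidents of type (I0) count as regular.

There are at most $2n(T+1)$ potential incidents. We show that each occurs and is regular only with negligible probability. By Markov's inequality, at least $\eta k$ regular incidents then occur with probability at most $2(T+1)r^{41}e^{-c\ell^2}\le r^{-2}$. This suffices, since outside the exceptional event of Lemma 5, the first $\lceil\eta k\rceil$ incidents are regular.

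Lemma 4 handles (I0). Fix a pass $t\ge1$ whose start is regular. When $d>\lambda r$, we may assume that every time interval of length $\delta$ holds at most $\lambda/p$ blocks and at most $4\delta k$ cores. Indeed, the respective means are at most $3\nu k\delta\le3\ell^{-7}/p$ and $\delta k$. Both $\lambda/p$ and $\delta k$ are at least $n^{\varepsilon}$, so Chernoff's bound on a grid of such intervals gives a negligible error.

*Type (I1).* At a regular moment we have $\sigma p\le2\lambda$. If $d\le\lambda r$, this follows from $\sigma\le k$. Otherwise, each singleton was founded within the last $\delta$ time or has caused an incident, so $\sigma\le\lambda/p+\eta k\le2\lambda/p$.

A non-singleton class with exactly one vertex outside $K$ must meet $K$. Hence, summing over the current classes,
$$\sum_{C\not\subseteq K}p^{|C\setminus K|}\le\sigma p+p\min\{r,3\nu k\}+np^2\le3\lambda .$$
Here the middle term is at most $3\ell^2n^{-\varepsilon}$: use $r$ if $r\le\sqrt n$, and $3\nu k=3\ell^2k$ otherwise.

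Apply Lemma 2 just before the core of $K$ is processed. The number of its clean vertices accepted by such classes is stochastically dominated by $\mathrm{Bin}(r,3\lambda)$. Thus (I1) has probability at most $e^{-\lambda r}$.

*Type (I2).* Fix a vertex $u$. We show first that many clean neighbors of $u$ arrive within time $\delta$ of it, and then that they are unlikely all to go elsewhere.

Call a planted clique *good* if, at the start of the pass, it is not doubled and has at most $\ell^2\nu$ dirty vertices. All but $\mathcal{O}(k/\ell)$ cliques are good. So the set $Z$ of vertices that are dirty or outside the good cliques has size $\mathcal{O}(n/\ell)$.

Except with negligible probability, $u$ has at least $d/3$ foreign neighbors. At most $\mathcal{O}(\ell)\le d/24$ of them form revealed pairs with $u$. By Lemma 2, at most $d/24$ others lie in $Z$, again with negligible error. A foreign planted clique contains fewer than $s$ neighbors of $u$, and the block of $u$ meets at most five planted cliques. Hence at least $d/(5s)$ good cliques contain a clean neighbor of $u$ and do not meet its block.

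Now fix the graph, the earlier passes, and the time $\tau\le1-\delta$ of the block of $u$. Except with negligible probability, at least $m=\lceil\ell^2/(10s)\rceil$ of these cliques have their core in $(\tau,\tau+\delta]$. Choose $m$ of them.

At most $m\ell^2\nu$ mixed blocks meet the chosen cliques. Expose their times one by one. A block *conflicts* if it lands within $\delta$ of an already exposed block meeting the same chosen clique. This has conditional probability at most $10(\ell^2\nu+1)\delta$. By (1), these bounds sum to at most $20m/\ell$. So there are at most $m/10$ conflicts, except with negligible probability, and each affects at most five cliques.

Call a good clique *quiet* if the blocks meeting it have times pairwise more than $\delta$ apart. Let $W$ consist of the vertices, clean at the start of the pass, of the quiet cliques other than $K(u)$ whose cores arrive in $(\tau,\tau+\delta]$. We have shown that $u$ has at least $m/2$ neighbors in $W$, except with negligible probability.

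Suppose that $u$ causes a regular incident of type (I2). Let $W'$ consist of those $v\in W$ that joined a class containing a vertex foreign to $v$, together with those for which $K(v)$ has had an incident by time $\tau+\delta$. Then
$$p|W'|\le p(4\delta k\cdot6\lambda r+r\eta k)\le25 .$$

Every neighbor $v\in W$ of $u$ lies in $W'$. Indeed, $\{u\}$ accepted $v$, so $v$ joined some other existing class. Suppose that this was a pure class of $K(v)$. It was founded by a mixed block, and as a singleton, because $K(v)$ is good. Since $K(v)$ is quiet, it remained a singleton for more than $\delta$. This is an incident charged to $K(v)$.

The set $W'$ is determined by the history at time $\tau+\delta$. All pairs between $u$ and $W'$ are unrevealed then, since $W'$ was clean at the start of the pass and $u$ has been alone in its class. By Lemma 2, the probability that $u$ has at least $m/2$ neighbors in $W'$ is at most $(50e/m)^{m/2}$, which is negligible. $\square$

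### 5.3 Convergence to the Optimum

**Theorem 2.** For every $\varepsilon\in(0,1/2)$ there are constants $r_0$ and $C$ with the following property. Suppose that
$$r\ge r_0,\qquad p\le n^{-1/2-\varepsilon},\qquad np\le r^2/\ln^{11}r .$$
With probability at least $1-1/r-o(1)$ over $G(n,r,p)$ and the run, the planted covering is the unique optimum, and IG with random reorderings finds it within
$$C\left(\ln n+\frac{\ln^2n}{r^2}\right)$$
iterations. The running time is then $\mathcal{O}(|E|\log^2n)$, and it is $\mathcal{O}(|E|\log n)$ if $r\ge\sqrt{\ln n}$.

**Proof.** Uniqueness follows from $\mathcal{G}$, since $s<r$.

After pass $t$, let $X_t$ be the excess, $M_t$ the number of mixed classes, and $U_t$ the number of planted cliques without a pure class. Then $X_t=M_t-U_t\ge0$. Let $\mathcal{E}_t$ be the event that passes $0,\dots,t$ have fewer than $\eta k$ incidents. On $\mathcal{E}_t$ we have $U_t\le\eta k$.

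In pass $t+1\le T$, let $D$ count the mixed blocks that follow all pure blocks of the planted cliques they meet. Each mixed block meets at most five planted cliques, so the conditional expectation of $D$ is at least $M_t/6\ge X_t/6$. A block counted by $D$ dies unless it meets a clique with an incident. Therefore, on $\mathcal{E}_{t+1}$,
$$X_{t+1}\le X_t-D+\eta n .$$
The right side is nonnegative on all of $\mathcal{E}_t$, because $D\le M_t$. Thus $x_t=\mathbb{E}[X_t\mathbf{1}_{\mathcal{E}_t}]$ satisfies $x_{t+1}\le\frac56x_t+\eta n$, and so $x_T\le7\eta n$. By Lemma 6 and Markov's inequality,
$$X_T\le n/r^{31}$$
with probability at least $1-2r^{-2}-o(1)$. If $n<r^{31}$, then $X_T=0$ and we are done.

Otherwise, put $j_0=k/r^{28}$, so that $12\le j_0$ and $X_T\le j_0/12$. Since $p\le r/k$, the probability that some $j\le j_0$ planted cliques span more than $9j/8$ inter-clique edges is at most
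$$\sum_{1\le j\le j_0}\left(\frac{ek}{j}\right)^j\left(\frac{2r^3j}{k}\right)^{9j/8}\le\sum_{1\le j\le j_0}\left(6\left(\frac{r^{27}j}{k}\right)^{1/8}\right)^j .$$
The $j$-th term is at most $2^{-j}$. It tends to zero for each fixed $j$, because $r^{27}/k\le n^{-3/31}$. So the sum is $o(1)$.

Also, $\Delta=\mathcal{O}(r+d+\log n)$ with probability $1-o(1)$, which gives $\Delta/r^2=\mathcal{O}(1+r^{-2}\log n)$. By Lemma 3, a further $\mathcal{O}((1+r^{-2}\log n)\log n)$ passes reduce the expected excess below $1/n$. Each pass takes $\mathcal{O}(|E|)$ time. $\square$

## 6. A LOWER BOUND FOR ORDER-BASED ALGORITHMS

An *order-based algorithm* calls GCC repeatedly. It chooses each vertex permutation using only the earlier coverings and independent random bits. This includes IG with random, reverse or largest-first moves, with or without vertex swaps. We take the planted partition to be uniformly random, which by symmetry makes no difference for IG.

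**Theorem 3.** Let $r\ge2$ and $0<p\le n^{-1/2-\varepsilon}$. On $G(n,r,p)$, the probability that one of the first $t$ calls of an order-based algorithm returns the planted covering is $\mathcal{O}(tr^2/(np))$.

**Proof.** We may assume that $n$ is large and $np>r^2$. Then $r\le n^{1/4}$, $k$ is large, and $s$ is constant. Generate $G$ by adding the planted cliques to an independent random graph $H$, in which every pair is an edge with probability $p$. We simulate the algorithm knowing $H$ and its random bits, and learn the partition by querying whether two vertices share a planted clique.

*The simulation.* A planted clique is *disclosed* in full when a query inside it is answered positively, or when one of its vertices has taken part in at least $k/8$ queries. We query only undisclosed vertices and never repeat a query. We maintain that any two undisclosed vertices in one class are known to be foreign.

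To test whether a class $C$ accepts $v$, let $C'$ be the set of its members not adjacent to $v$ in $H$. If $v$ is disclosed, the outcome is known. Otherwise:

- if $|C'|\ge2$ or $C'$ has a disclosed vertex, then $C$ rejects $v$;
- if $C'=\{u\}$ with $u$ undisclosed, the query $uv$ decides the test;
- if $C'=\emptyset$, then $v$ joins $C$, and we query it against the undisclosed members to maintain the invariant.

If the planted covering is returned, every planted clique has been disclosed.

*The number of queries.* Let $Q$ be the number of queries in the first $t$ calls. At most $k$ are answered positively. For an inter-clique pair $uv$, let $A_{uv}$ be the event that $u$ and $v$ share a class within $t$ calls when the algorithm runs on $G+uv$ with the same bits.

A negative query $uv$ implies $A_{uv}$. This is immediate when $C'=\emptyset$. When $C'=\{u\}$, the runs on $G$ and $G+uv$ agree until the latter puts $u$ and $v$ together, which happens at this test at the latest.

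Given the partition, $A_{uv}$ is independent of whether $uv\in H$. Hence $p\Pr[A_{uv}]$ is the probability that $uv$ is revealed in the actual run. By Lemma 1, the expected number of revealed pairs is at most $tsn+\mathcal{O}(n)$. Thus
$$\mathbb{E}Q=\mathcal{O}(tn/p).$$

*The yield of a query.* Suppose that fewer than $k/2$ cliques are disclosed and $uv$ is queried. Given everything known, the partition of the undisclosed vertices is uniform among those with no negative query inside a part.

Take such a partition with $u,v$ in one part $K$. Choose an undisclosed $x\notin K$ such that $x$ has no negative query with $K$, and $v$ has none with $K(x)$. Each condition excludes at most $rk/8$ vertices, leaving at least $n/2-r-n/4\ge n/5$ choices. Swapping $v$ and $x$ gives another admissible partition. Each partition arises in this way at most $r$ times, since $x$ ends in the part of $u$. So the answer is positive with probability at most $5r/n=5/k$.

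At most $16Q/k$ cliques are disclosed because of the limit of $k/8$ queries. Stop after $t$ calls, or as soon as at least $k/2$ cliques are disclosed. The expected number disclosed is at most $21\,\mathbb{E}Q/k$. By Markov's inequality, the success probability is at most
$$42\,\mathbb{E}Q/k^2=\mathcal{O}(tr^2/(np)).\qquad\square$$

## 7. CONCLUSION AND DISCUSSION

We showed that IG solves sparse random graphs with sufficiently large planted cliques in near-linear time when $np\le r^2/\ln^{11}r$, with no assumption on the coverings it visits. Together with the lower bound, this locates a transition. Let $r=n^{\alpha}$ and $np=n^{\beta}$ with $\alpha>0$ and $0<\beta<1/2$. If $\beta<2\alpha$, then $\mathcal{O}(\log n)$ iterations suffice with high probability. If $\beta>2\alpha$, every order-based algorithm needs $\Omega(n^{\beta-2\alpha})$ calls to succeed with constant probability.

The constants $r_0$ and $r_1$ are very large, so our upper bounds do not cover the clique sizes $3$ to $8$ in the experiments of [2]. The exponent $11$ is not optimized. It remains open whether IG still converges in polynomial time when $np$ is much larger than $r^2$, and how it behaves for $p\ge n^{-1/2}$.
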